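# Sharp Limits On Sums Of k-Piece Mean-Variance Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f$ be a maximum of finitely many affine functions of a random vector with known mean $\mu$, known covariance and unrestricted support. One can bound $E[f(X)]$ by covering $f$ with a sum of univariate $k$-piece linear convex functions and adding their tight mean-variance bounds. We determine **how much the best such bound can lose** against the tight one, with both measured above $f(\mu)$. If $f$ has $n>k$ pieces, the worst ratio is $(n-1)/(k-1)$. If the pieces have equal means, the worst ratio over all dimensions is $(1-D_k)^{-1/2}$, where $D_k$ is the least mean squared error of a $k$-level quantizer of a standard normal variable. For $k=3$ this is about $1.111$. If the means differ by at most $R$ times the tight bound, the worst relative error is asymptotic to $\lambda\coth\lambda-1$ with $\lambda=\ln R/(2k-2)$, as $R\to\infty$ and uniformly in $k$ and the dimension. The results are applied to portfolios of options.

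## 1 Introduction

Closed form moment bounds are available for a few simple functions, and more complicated functions are often handled by adding such bounds together. The usual building block is the bound of Scarf [16] and Lo [10] for a random variable with mean $\mu$ and variance $\sigma^2$:

$$E[(X-K)^+]\le\frac12\left(\mu-K+\sqrt{(\mu-K)^2+\sigma^2}\right). \tag{1}$$

Natarajan and Zhou [13] found the tight bound for three-piece linear convex functions. In their table for the strangle option, the sum of two bounds of type (1) exceeds the three-piece bound by a factor of up to $1.9$. This suggests two questions. How large can the gain from a third piece be? How much more could be gained from four or more pieces?

We answer both for piecewise linear convex functions of any number of variables, measuring all bounds above Jensen's bound $f(\mu)$. The third piece gains at most a factor of $2$. Passing from three pieces to $k$ gains at most a further $(k-1)/2$. Both factors are sharp, so no fixed $k$ comes within a constant factor of the tight bound. The loss is governed by the spread of the means of the pieces, and we find its exact asymptotic growth. When the means are equal, sums of three-piece bounds are within a factor $1.112$ of the tight bound in every dimension.

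The tight bound itself can be computed by semidefinite programming (cf. Boyle and Lin [4]), so our lower bounds concern the additive method. Birge and Dulá [3] used univariate moment bounds additively for separable recourse functions. Bertsimas, Natarajan and Teo [2] showed that a sum of bounds (1) is tight for $E[\max_iX_i]$ when only means and variances are specified. Here the covariances are also known, and the blocks may depend on arbitrary linear combinations of the variables.

Two classical facts about the case $k=2$ are closest to our results. A Student distribution with two degrees of freedom meets (1) at every $K$ at once (cf. Müller and Stoyan [12, Theorem 1.10.7] and Das, Dhara and Natarajan [5]). We use it in one of our examples. Also, when $f$ is a norm and $k=2$, our constant for equal means is essentially the known comparison of the $1$-summing and $2$-summing norms on Euclidean space. Its limit $\sqrt{\pi/2}$ is the constant of the little Grothendieck theorem (cf. Gordon [6], Pisier [14]), and we borrow the averaging over rotations from that theory. We are not aware of earlier sharp ratios for $k\ge3$, or of earlier results on the dependence on the spread.

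## 2 Sharp Ratios For Sums Of k-Piece Bounds

Let $X\in\Re^d$ have mean $\mu$ and positive definite covariance $\Sigma$. The tight bound is:

$$Z(f)=\sup_{X\sim(\mu,\Sigma)}E[f(X)].$$

For $k\ge2$, a *$k$-block* is a function $\phi(x)=g(a\cdot x)$, where $g$ is a maximum of at most $k$ affine functions of one variable. An affine change of variables preserves blocks, so we take $\mu=0$ and $\Sigma=I$. Any distribution of $a\cdot X$ with mean $0$ and variance $|a|^2$ can be completed by independent orthogonal coordinates. Hence $Z(\phi)$ is the univariate mean-variance bound for $g$ (cf. Popescu [15]). It is given by (1) for $k=2$ and by [13] for $k=3$.

The best bound that can be assembled from $k$-blocks is:

$$B_k(f)=\inf\Big\{\sum_jZ(\phi_j)\ :\ f\le\sum_j\phi_j\text{ on }\Re^d\Big\}, \tag{2}$$

where the infimum is over finite families of $k$-blocks. Clearly $Z\le B_{k+1}\le B_k$.

The dual of (2) involves quantization. For a finite non-empty set $S\subset\Re$ and an integrable random variable $W$, define:

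$$g_S(t)=\max_{y\in S}(2yt-y^2)=t^2-\operatorname{dist}(t,S)^2,\qquad V_k(W)=\sup_{|S|\le k}E[g_S(W)].$$

If $E[W^2]$ is finite, then $E[W^2]-V_k(W)$ is the least mean squared error of a $k$-level quantizer. We use the following standard description (cf. Graf and Luschgy [7]):

$$V_k(W)=\sup_{\mathcal P}E\big[(E[W\mid\mathcal P])^2\big]=\sup_{\mathcal P}\sum_{A\in\mathcal P}\frac{E[W1_A]^2}{P(A)}, \tag{3}$$

where $\mathcal P$ ranges over partitions into at most $k$ events and null events are omitted. To get "$\ge$", take $S$ to be the set of conditional means. To get "$\le$", partition according to the point of $S$ nearest to $W$, and use $E[(2yW-y^2)1_A]\le E[W1_A]^2/P(A)$. This also shows that partitions of the range of $W$ into intervals suffice.

Call a random vector $Y$ *$k$-admissible* if $E[Y]=0$ and $V_k(a\cdot Y)\le|a|^2$ for all $a\in\Re^d$. Such a vector may have infinite variance.

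**Lemma 1** *(a) Suppose $\Re^d$ is partitioned into at most $k$ convex Borel sets, and $\phi$ is affine on each of them. Then $E[\phi(Y)]\le Z(\phi)$ for every $k$-admissible $Y$.*

*(b) For every continuous $f$ of at most linear growth:*

$$B_k(f)=\max\{E[f(Y)]:Y\text{ is }k\text{-admissible}\}. \tag{4}$$

**Proof:**

(a) Let $\hat Y$ be the conditional mean of $Y$ given its cell. Each cell is convex and so contains its conditional mean. Hence $E[\phi(Y)]=E[\phi(\hat Y)]$. By (3), the covariance $C$ of $\hat Y$ satisfies $C\preceq I$. Form $X$ by adding to $\hat Y$, independently and with probability $\varepsilon$, a centered normal vector with covariance $(I-C)/\varepsilon$. Then $X\sim(0,I)$. Since $\phi$ has linear growth, $E[\phi(X)]=E[\phi(\hat Y)]+O(\sqrt\varepsilon)$. Let $\varepsilon\to0$.

(b) Part (a) applies to $k$-blocks, with ties between pieces broken by lowest index. This gives $E[f(Y)]\le B_k(f)$ for every $k$-admissible $Y$.

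For the converse, note that $B_k$ is a finite sublinear functional on the continuous functions of at most linear growth. By the Hahn-Banach theorem, there is a linear functional $\Lambda\le B_k$ with $\Lambda(f)=B_k(f)$. It is positive, because $B_k(\phi)\le0$ for $\phi\le0$. For affine $\phi$ it satisfies $\Lambda(\phi)=\phi(0)$, because $\pm\phi$ are blocks. By the Riesz theorem, $\Lambda$ is integration against a measure $\nu$ on the compactly supported functions.

Now let $0\le\phi\le c(1+|x|_\infty)$. For $A\ge1$, put $\chi_A=\min(1,(A+1-|x|_\infty)^+)$. Then:

$$0\le\phi\,(1-\chi_A)\le4c\sum_{i=1}^d\big[(x_i-A/2)^++(-x_i-A/2)^+\big].$$

By (1), $\Lambda(\phi(1-\chi_A))\to0$ as $A\to\infty$. Monotone convergence gives $\Lambda(\phi)=\int\phi\,d\nu$, and this extends to signed $\phi$ by linearity. Thus $\nu$ is the distribution of a vector $Y$ with mean zero and $E[f(Y)]=B_k(f)$. Finally, for $|S|\le k$ the block $\phi(x)=g_S(a\cdot x)$ lies below $(a\cdot x)^2$. Hence $E[\phi(Y)]\le Z(\phi)\le|a|^2$, and $Y$ is $k$-admissible. ■

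The lemma has two immediate consequences. First:

$$B_k(f)=Z(f)\quad\text{if }f\text{ is a maximum of at most }k\text{ affine functions on }\Re^d. \tag{5}$$

For instance, the tight bound on the expected maximum of three correlated variables is an infimum of sums of the univariate formula of [13]. Second, $B_k(f)$ is unchanged if all the functions in part (a) are allowed as blocks. Our lower bounds therefore also hold for multivariate, non-convex or discontinuous blocks with $k$ convex cells.

We now fix the class of functions.

**Assumption 1** *The function $f(x)=\max_{i\le n}(a_i\cdot x+b_i)$ is not affine, and $f(0)=\max_ib_i=0$.*

The second condition means that all bounds are measured above Jensen's bound. The first ensures that $Z(f)>0$. The number $b_i$ is the mean of the $i$th piece, and we call $\beta=-\min_ib_i$ the *spread*.

**Theorem 1** *Let $G$ be a standard normal variable, and let $\Theta$ be uniform on the unit sphere of $\Re^d$. Define:*

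$$c_{k,d}=V_k(\sqrt d\,\Theta_1)^{-1/2},\qquad c_k=V_k(G)^{-1/2},\qquad\psi(x)=x\coth x-1.$$

*Under Assumption 1, the following hold.*

**Case 1: Arbitrary means**

*If $2\le j<k$, then*

$$B_j(f)\le\frac{k-1}{j-1}\,B_k(f).$$

*In particular, $B_j(f)\le\frac{k-1}{j-1}Z(f)$ if $f$ has $k$ pieces. Neither constant can be lowered, even for $d=1$.*

**Case 2: Equal means**

*For every $k\ge2$ and $d\ge1$,*

$$\sup_{f:\ \beta=0}\frac{B_k(f)}{Z(f)}=c_{k,d}.$$

*Moreover $c_{k,d}\le c_k$, and $c_{k,d}\to c_k$ as $d\to\infty$.*

**Case 3: Bounded spread**

*Let $\rho_{k,d}(R)$ be the supremum of $B_k(f)/Z(f)$ over all $f$ with $\beta\le R\,Z(f)$. As $R\to\infty$, uniformly in $k\ge2$ and $d\ge1$,*

$$\rho_{k,d}(R)-1=(1+o(1))\,\psi\!\left(\frac{\ln R}{2(k-1)}\right).$$

**Proof:**

We get the lower bounds by exhibiting admissible vectors in (4). The upper bounds come from testing an arbitrary admissible vector against suitable functions $g_S$. Two observations are used repeatedly.

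*Thinning.* Suppose $E[Y]=0$ and $V_k(a\cdot Y)\le v|a|^2$ for all $a$, where $v\ge1$. Let $Y'$ have the distribution of $Y$ with probability $1/v$, and equal $0$ otherwise. Since $g_S(0)\le0$, the vector $Y'$ is $k$-admissible. Since $f(0)=0$, we get:

$$B_k(f)\ge E[f(Y)]/v. \tag{6}$$

*Quadratic majorants.* The covariance is positive definite, so moment duality holds (cf. Isii [8]). It states that $Z(f)$ is the infimum of $r+\operatorname{tr}Q$ over all quadratics with $r+w\cdot x+x^TQx\ge f(x)$ on $\Re^d$. Any such $Q$ is positive semidefinite, and by adding a small multiple of $I$ we may assume $Q\succ0$. Put $z=Q^{1/2}x$ and $u_i=Q^{-1/2}(a_i-w)/2$. Then $2u_i\cdot z+b_i\le r+|z|^2$ for all $z$. Taking $z=u_i$, we get:

$$f(x)-w\cdot x=\max_i(2u_i\cdot z+b_i),\qquad|u_i|^2\le r-b_i,\qquad r\ge0. \tag{7}$$

**Case 1: Arbitrary means**

*Upper bound.* Let $E[W]=0$. Consider a partition with $m\ge3$ cells, probabilities $p_i>0$ and conditional means $y_i$. Its value in (3) is $v=\sum_{i<l}p_ip_l(y_i-y_l)^2$. Merging cells $i$ and $l$ lowers the value by Ward's merging cost [17]:

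$$\Delta_{il}=\frac{p_ip_l}{p_i+p_l}(y_i-y_l)^2.$$

We have $\sum_{i<l}(p_i+p_l)\Delta_{il}=v$ and $\sum_{i<l}(p_i+p_l)=m-1$. So some merger retains at least the fraction $(m-2)/(m-1)$ of $v$. Repeating this gives:

$$V_k(W)\le\frac{k-1}{j-1}V_j(W).$$

Now take a $j$-admissible $Y$ that attains $B_j(f)$, and apply (6) with $v=(k-1)/(j-1)$. This proves the first inequality. The second follows from (5).

*Lower bound.* Let $d=1$ and let $A$ be large. Set $y_0=0$ and $y_i=A^i$ for $1\le i\le k-1$. With $S=\{y_0,\dots,y_{k-1}\}$, take:

$$f(t)=g_S(t)=\sum_{i=1}^{k-1}2(y_i-y_{i-1})\left(t-\frac{y_{i-1}+y_i}{2}\right)^+.$$

This is a portfolio of $k-1$ calls. Since $f(t)\le t^2$, we have $B_k(f)=Z(f)\le1$. Let:

$$W=\begin{cases}y_i&\text{w.p. }y_i^{-2},\quad i=1,\dots,k-1,\\0&\text{otherwise.}\end{cases}$$

Its mean is $\bar w=\sum_{i\ge1}1/y_i=O(1/A)$.

Consider a partition into at most $j$ intervals. The interval containing $0$ contributes at most $\bar w^2/P(W=0)=o(1)$ to (3). Any other interval, with smallest atom $y_i$, has probability at least $y_i^{-2}$ and first moment at most $y_i^{-1}/(1-1/A)$. It therefore contributes at most $1+o(1)$. Centering lowers the value of every partition by $\bar w^2$, so $V_j(W-\bar w)\le j-1+o(1)$. On the other hand, since $f\ge0$:

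$$E[f(W-\bar w)]\ge\sum_{i\ge1}y_i^{-2}(y_i^2-2y_i\bar w)=k-1-2\bar w^2.$$

By (6), $B_j(f)\ge(k-1)/(j-1)-o(1)$ as $A\to\infty$.

**Case 2: Equal means**

*Upper bound.* Let $N$ be a rotation invariant random vector with covariance $I$. Let $Y$ be $k$-admissible and independent of $N$, and fix a quadratic majorant of $f$. Conditioning on $N$, we have for all $|S|\le k$:

$$E[g_S(N\cdot Q^{1/2}Y)]\le E\big[|Q^{1/2}N|^2\big]=\operatorname{tr}Q. \tag{8}$$

Take a partition $\mathcal P$ with at most $k$ cells. Put $\hat N=E[N_1\mid\mathcal P]$ and $\gamma=E|Q^{1/2}Y|$, and let $S$ be the set of values of $\gamma\hat N$. For fixed $z$, the variable $N\cdot z$ has the same distribution as $|z|N_1$. Hence:

$$E[g_S(N\cdot z)]\ge E\big[2\gamma|z|\hat NN_1-\gamma^2\hat N^2\big]=(2\gamma|z|-\gamma^2)\,E[\hat N^2].$$

Substituting this in (8) and taking the supremum over $\mathcal P$ gives $\gamma^2V_k(N_1)\le\operatorname{tr}Q$. Since all $b_i=0$, (7) gives $f(x)-w\cdot x\le2\sqrt r\,|z|$. Therefore:

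$$E[f(Y)]\le2\sqrt r\,\gamma\le\frac{2\sqrt{r\operatorname{tr}Q}}{\sqrt{V_k(N_1)}}\le\frac{r+\operatorname{tr}Q}{\sqrt{V_k(N_1)}}.$$

Thus $B_k(f)\le V_k(N_1)^{-1/2}Z(f)$. The choice $N=\sqrt d\,\Theta$ gives the constant $c_{k,d}$. A standard normal $N$ gives $c_k$.

*Lower bound.* The vector $Y=c_{k,d}\sqrt d\,\Theta$ is $k$-admissible by rotation invariance. Let the $a_i$ form an $\varepsilon$-net of the unit sphere, and let $f(x)=\max_ia_i\cdot x$. Then $(1-\varepsilon)|x|\le f(x)\le|x|$. So $Z(f)\le\sqrt d$, while $B_k(f)\ge E[f(Y)]\ge(1-\varepsilon)c_{k,d}\sqrt d$. The supremum is therefore $c_{k,d}$. Since $c_k$ is also an upper bound, $c_{k,d}\le c_k$.

For the limit, write $G=\xi\sqrt d\,\Theta_1$, where $\xi\ge0$ is independent of $\Theta$ and $d\xi^2$ is chi-square with $d$ degrees of freedom. Then:

$$E[(G-\sqrt d\,\Theta_1)^2]=E[(\xi-1)^2]\le E[(\xi^2-1)^2]=2/d.$$

By (3), $\sqrt{V_k}$ is $1$-Lipschitz in $L^2$. Hence $c_{k,d}\to c_k$.

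**Case 3: Bounded spread**

Put $\ell=\frac12\ln R$ and $\lambda=\ell/(k-1)$. All asymptotic estimates below are uniform in $k$ and $d$.

*Lower bound.* Let $T$ have the Student density $\frac12(1+t^2)^{-3/2}$. Then:

$$P(T>\sinh s)=\frac{1-\tanh s}{2},\qquad E[T1_{T>\sinh s}]=\frac1{2\cosh s}. \tag{9}$$

By (9), the interval from $\sinh(s-h)$ to $\sinh(s+h)$ has probability and conditional mean:

$$p=\frac{\sinh h\cosh h}{\sinh^2s+\cosh^2h},\qquad y=\frac{\sinh s}{\cosh h}.$$

Thus $p(1+y^2)=\tanh h$. The tail above $\sinh s$ has $p=1/(1+e^{2s})$ and $y=e^s$, so $p(1+y^2)=1$. The same value holds for a lower tail by symmetry. Now cut the line at $\sinh s_1<\dots<\sinh s_m$, and let $\hat T$ be the conditional mean of $T$ given its cell. Summing over the cells gives:

$$E[\hat T^2]=1+\sum_{i=1}^{m-1}\tanh\frac{s_{i+1}-s_i}{2}. \tag{10}$$

Let $R>1$, and replace the two tails of $T$ by their conditional means:

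$$W=\begin{cases}T&\text{if }|T|\le\sinh\ell,\\e^\ell\operatorname{sign}(T)&\text{otherwise.}\end{cases}$$

The middle part contributes $\ell$ to $E[1+W^2]$, and each tail contributes $1$. So $E[W^2]=1+\ell$.

Define $F_m=m\tanh(\ell/m)$ and $F_0=0$, and note that $F_m$ increases with $m$. A partition of the range of $W$ into at most $k$ intervals corresponds to at most $k-1$ cuts with $|s_i|\le\ell$. It has the same conditional means for $W$ as for $T$. By (10) and the concavity of $\tanh$ on $[0,\infty)$, we get $V_k(W)\le1+F_{k-2}$.

Let $S$ be a finite $\varepsilon$-net of $[-e^\ell,e^\ell]$ that contains $0$ and $\pm1$. Take $f(x)=g_S(x_1)$. Then $Z(f)=1$, attained when $X_1=\pm1$, and $\beta\le e^{2\ell}=R$. Also $E[g_S(W)]\ge1+\ell-\varepsilon^2$. Applying (6) to $Y=(W,0,\dots,0)$ and letting $\varepsilon\to0$ gives:

$$\rho_{k,d}(R)\ge\frac{1+\ell}{1+F_{k-2}}. \tag{11}$$

Since $\psi(\lambda)=\ell/F_{k-1}-1$, it follows that:

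$$\rho_{k,d}(R)-1\ge\psi(\lambda)\,\frac{F_{k-1}}{1+F_{k-2}}.$$

If $k-1\le\sqrt\ell$, the last fraction is at least $\tanh\sqrt\ell$, because $1+F_{k-2}\le k-1$. Otherwise $F_{k-1}\ge\sqrt\ell\tanh\sqrt\ell$, and the fraction is at least $F_{k-1}/(1+F_{k-1})$. In both cases it is at least $1-o(1)$.

*Upper bound.* We first construct a randomly shifted quantizer of companding type (cf. Bennett [1]). Let $\delta,M>0$, and let $\kappa\ge1$ and $m\ge0$ be integers. Put:

$$\omega=\frac{\operatorname{arsinh}(M/\delta)}{\kappa},\qquad\tau=\frac{\tanh\omega}{\omega}.$$

We claim that there is a bounded random set $S$ with $|S|\le\kappa+1+2m$ such that:

$$E[g_S(t)]\ge\tau t^2-\delta^2\tanh^2\omega-\frac{4t^4}{M^2(m+1)^2}\qquad\forall t\in\Re. \tag{12}$$

Let $s_0$ be uniform on $[-\kappa\omega,-\kappa\omega+2\omega]$, and put $s_j=s_0+2j\omega$. Let $S_0$ consist of the points:

$$y_j=\frac{\delta\sinh(s_j-\omega)}{\cosh\omega},\qquad j=0,\dots,\kappa.$$

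The kinks of $g_{S_0}$ lie at $(y_j+y_{j+1})/2=\delta\sinh s_j$ for $j<\kappa$. At such a kink the slope jumps by $2(y_{j+1}-y_j)=4\delta\cosh s_j\tanh\omega$. The points $s_0,\dots,s_{\kappa-1}$ together have intensity $1/(2\omega)$ on $[-\kappa\omega,\kappa\omega]$. Changing variables to $t=\delta\sinh s$ shows that $E[g_{S_0}(t)]$ has distributional second derivative $2\tau1_{[-M,M]}$. This function is even, because the distribution of $S_0$ is symmetric. Hence:

$$E[g_{S_0}(t)]=E[g_{S_0}(0)]+\tau t^2-\tau\big((|t|-M)^+\big)^2.$$

The numbers $s_j-\omega$ run from a non-positive to a non-negative value in steps of $2\omega$. One of them lies in $[-\omega,\omega]$, so $g_{S_0}(0)\ge-\delta^2\tanh^2\omega$. Thus $S_0$ satisfies (12) for $|t|\le M$, and for all $t$ if $m=0$.

If $m\ge1$, add the points $\pm Mm/i$ for $i=1,\dots,m$. This can only increase $g_S$. For $t>M$, take $i=\lceil Mm/t\rceil$ and $y=Mm/i$. Then:

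$$0\le t-y=ty\left(\frac1y-\frac1t\right)\le\frac{t^2}{Mm}\le\frac{2t^2}{M(m+1)}.$$

Since $g_S(t)\ge t^2-(t-y)^2$ and $\tau\le1$, (12) holds for $t>M$. The case $t<-M$ is symmetric. This proves the claim.

We need two properties of $\psi$. The expansion $\psi(x)=\sum_{j\ge1}2x^2/(x^2+\pi^2j^2)$ shows that $\psi(x)/x^2$ is decreasing. Also $\psi(x)/x=\coth x-1/x$ is increasing, and $\psi(1)>1/4$. Together these give:

$$4\psi(x)\ge\min(x,x^2)\ge x\tanh x. \tag{13}$$

Now let $R$ be large and choose:

$$L=\sqrt{R+2},\quad\delta=1/\ell,\quad M=\ell^2L,\quad m=\lfloor(k-1)/\ell^2\rfloor,\quad\kappa=k-1-2m.$$

Then $|S|\le k$. We have $(1-2/\ell^2)(k-1)\le\kappa\le k-1$ and $\ell\le\operatorname{arsinh}(M/\delta)\le\ell+O(\ln\ell)$. So $\lambda\le\omega\le(1+o(1))\lambda$, and therefore $\psi(\omega)\le(1+o(1))\psi(\lambda)$.

Also $1/\tau\le1+\omega=O(\ell)$ and $1/(m+1)\le\min(1,\ell\lambda)\le\ell\min(1,\lambda)$. Hence:

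$$\eta:=\frac{108L^2}{\tau M^2(m+1)^2}=O\!\left(\frac{\min(1,\lambda^2)}{\ell}\right).$$

Thus $\eta=o(1)$, and $\eta=o(\psi(\lambda))$ by (13).

With $G$ independent of $S$, define the convex function:

$$\Gamma(s)=\frac{E[g_S(sG)]+\delta^2\tanh^2\omega}{\tau(1-\eta)}.$$

By (12) and $E[G^4]=3$, we have $\Gamma(s)\ge s^2$ on $[0,3L]$. Also $\Gamma(0)\le\delta^2\omega/(1-\eta)\le3L^2$ for large $R$. By convexity, the slope of $\Gamma$ beyond $3L$ is then at least $2L$. It follows that:

$$\Gamma(s)\ge2us-u^2\qquad\forall s\ge0,\ 0\le u\le L. \tag{14}$$

Finally, scale $f$ so that $Z(f)=1$ and $\beta\le R$. Take a quadratic majorant with $r+\operatorname{tr}Q\le1+\varepsilon\le2$. By (7), $|u_i|\le L$ and $b_i\le r-|u_i|^2$. So (14) gives:

$$f(x)-w\cdot x\le r+\Gamma(|Q^{1/2}x|).$$

Let $Y$ be $k$-admissible. Apply (8) with a standard normal $N$, and average over an independent copy of $S$. This yields:

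$$E[f(Y)]\le r+\frac{\operatorname{tr}Q+\delta^2\tanh^2\omega}{\tau(1-\eta)}\le\frac{(1+\varepsilon)(1+\psi(\omega))+\delta^2\omega\tanh\omega}{1-\eta},$$

where we used $1/\tau=1+\psi(\omega)$. Letting $\varepsilon\to0$ and using (4) and (13), we get:

$$B_k(f)-1\le\frac{(1+4\delta^2)\psi(\omega)+\eta}{1-\eta}\le(1+o(1))\psi(\lambda).$$

This matches the lower bound. ■

The examples show two separate sources of loss. The first is scale. A $k$-block has only $k-1$ kinks, so a distribution can spend the whole variance at each of many well separated scales, and any one block detects only $k-1$ of them. For fixed $k$, Case 3 gives $\rho_{k,d}(R)\sim\ln R/(2k-2)$. For fixed $\varepsilon>0$, the number of pieces needed to guarantee relative error $\varepsilon$ is asymptotic to $\ln R/(2\psi^{-1}(\varepsilon))$. The second source is direction, since a block sees only one projection of $X$. Case 2 isolates this effect and shows that it stays bounded as the dimension grows.

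## 3 An Application To Option Portfolios

In financial terms, $B_k$ is the cheapest static superhedge by long positions with at most $k-1$ strikes each, written on arbitrary baskets, when every position is charged its own worst-case price. For $k=3$ the positions are strangles with arbitrary leg sizes, together with cash and forwards.

Consider an option on the best of several assets with equal forward prices. Case 2 shows that no upper bound valid for all distributions with the given mean and covariance can improve on the best hedge by strangles by more than the factor $c_3\approx1.111$. Table 1 lists the constants. For $d=3$ the coordinate $\Theta_1$ is uniform on $[-1,1]$, so $c_{k,3}=k/\sqrt{k^2-1}$. The values $c_k=(1-D_k)^{-1/2}$ use the normal quantization errors $D_k$ tabulated by Max [11].

| $k$ | 2 | 3 | 4 | 5 | 8 |
|---|---|---|---|---|---|
| $c_{k,3}$ | 1.155 | 1.061 | 1.033 | 1.021 | 1.008 |
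| $c_k$ | 1.253 | 1.111 | 1.064 | 1.043 | 1.018 |

Table 1: Sharp ratios for pieces with equal means.

For options on a single asset, the gain from joint pricing can be bounded from the standardized strikes alone.

**Proposition 1** *Let $X\sim(\mu,\sigma^2)$ with $\sigma>0$. Let $f$ be a non-negative combination of calls and puts with strikes $K_1<\dots<K_m$, and put $s_i=\operatorname{arsinh}((K_i-\mu)/\sigma)$. Then $B_2(f)$ is the sum of the tight bounds for the individual options, and:*

$$B_2(f)-f(\mu)\le\left(1+\sum_{i=1}^{m-1}\tanh\frac{s_{i+1}-s_i}{2}\right)\big(Z(f)-f(\mu)\big). \tag{15}$$

**Proof:**

Normalize so that $\mu=0$, $\sigma=1$ and $f(0)=0$. By (9), $E[(T-\sinh s)^+]=e^{-s}/2$, which is the right side of (1) at $K=\sinh s$. By put-call parity, $T$ also meets the bound for every put. Thus $E[f(T)]$ equals the sum of the individual bounds, and this sum is at least $B_2(f)$. By (10), $V_2(T)=1$, so $T$ is $2$-admissible and $B_2(f)=E[f(T)]$.

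Now cut the line at the strikes. Since $f$ is affine on each cell, $E[f(T)]=E[f(\hat T)]$. Apply (6) to $\hat T$ with $k=m+1$ and $v=E[\hat T^2]$. The result follows from (5) and (10). ■

The factor in (15) is the magnitude of the set $\{s_1,\dots,s_m\}$ in the sense of Leinster [9]. It is at most $\min(m,\,1+(s_m-s_1)/2)$.

**Numerical Example:** We use the high volatility data of [13], for which $\mu=40.046$ and $\sigma=4.456$. Table 2 takes three strangles from that paper and compares the observed gain with (15). The ratios are computed after subtracting the discounted value of $f(\mu)$, which is zero in the first two rows.

| Put strike | Call strike | Sum of two bounds | Tight bound | Ratio | Factor in (15) |
|---|---|---|---|---|---|
| 30 | 50 | 0.9470 | 0.4960 | 1.909 | 1.913 |
| 35 | 45 | 1.6959 | 0.9919 | 1.710 | 1.747 |
| 35 | 40 | 3.0909 | 2.6295 | 1.179 | 1.447 |

Table 2: Observed gains for strangles and the limit from Proposition 1.

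The last row shows that (15) need not be close for a particular portfolio. In the first two rows, the reported gains are within about $2\%$ of the most that any long portfolio with those strikes can achieve. By Case 1, no strangle can give a ratio above $2$.
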